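# Exact finite-dimensional Bayesian filters in physically constrained nonlinear models with jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petetin and Desbouvries proposed to keep the transition and sensor densities of a model with jumps, and to choose the remaining dependence so that filtering is exact at a cost linear in time. Their solution is linear and Gaussian, and it excludes position-only tracking. We give a solution for an arbitrary transition density and any sensor with uniformly nondegenerate Gaussian noise. It is a pairwise Markov chain whose whole posterior obeys, for every prior, a finite linear recursion. The coefficients are at worst integrals over a single state.

If the transition density is continuous in the new state, such models approach the usual hidden Markov model in total variation on every finite horizon. No stability, mixing or observability is needed. Suppose further that both noises are additive and Gaussian, and that two observations and two regimes locate the $m$-dimensional state up to a uniformly sub-Gaussian error. Then a recursion of size $d$ achieves a Kullback–Leibler rate $O(e^{-cd^{1/m}})$. For linear systems with positive jump probabilities and an invertible regime, the exponent $1/m$ is optimal among pairwise models with a density and such a recursion.

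Finally, for a fully observed state with continuous drift, Gaussian process noise and positive Markov jumps, a Markov sensor noise with positive density that ignores the continuous state yields such a recursion if and only if the drift is affine.

**Index Terms.** Exact Bayesian filtering, jump Markov state space systems, pairwise Markov chains, nonlinear filtering.

## I. Introduction

### A. Background

Let $s_k=(x_k,r_k)$ be a hidden state, made of a vector $x_k\in\mathbb R^m$ and a regime $r_k\in\{1,\dots,K\}$, and let $y_k\in\mathbb R^p$ be the observation. Integrals in $ds$ include the sum over regimes. Filtering is the recursive computation of

$$\Phi_k=\mathrm E\big(\phi(s_k)\mid y_{0:k}\big).\tag{1}$$

An application provides a transition density $f(s'|s)$ and a sensor density $g(y|s)$. Following Petetin and Desbouvries [1], we call them its *physical properties*. Given a prior $\mu$, the customary joint law is the hidden Markov chain (HMC)

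$$p^1=\mu(ds_0)\,g(y_0|s_0)\,dy_0\prod_{k\ge1}f(s_k|s_{k-1})\,g(y_k|s_k)\,ds_k\,dy_k.\tag{2}$$

Our main example is

$$r_k\sim\pi(\cdot|s_{k-1}),\qquad x_k=a(x_{k-1},r_k)+u_k,\qquad y_k=h(x_k,r_k)+v_k.\tag{3}$$

Here $\pi,a,h$ are measurable, and $u_k,v_k$ are centered Gaussian noises with positive definite covariances $Q(r_k),R(r_k)$. When $\pi$ does not depend on $x$, $a=F(r)x$ and $h=H(r)x$, this is the linear Gaussian jump Markov state space system (JMSS).

Finite-dimensional filters are exceptional [2], and exact recursions for (2) usually rest on conjugacy or duality [3], [4]. In other cases one approximates, for instance by point masses [5], Gaussian sums [6] or positive semidefinite kernel models [7]. Pieczynski [8] found switching models whose posterior moments are exactly computable. They have served as substitutes for linear systems [9], [10] and, with approximate $f$ and $g$, for nonlinear ones [11].

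The problem posed in [1] is to find a joint law $p^2$ such that:

1. the transition density is exactly $f$;
2. the sensor density is exactly $g$;
3. $\Phi_k$ is computed exactly, at a cost linear in $k$.

It is solved there for the first two moments of a linear Gaussian JMSS, under two conditions. First, $H(r')F(r')$ must vanish on the kernel of $H(r)$. This fails when positions are measured and velocities are not. Second, a covariance matrix must be positive definite. For $H=I$ this requires $Q(r')+R(r')\succ F(r')R(r)F(r')^T$. We know of no published solution for general nonlinear dynamics.

### B. Contributions of this paper

We look for $p^2$ among pairwise Markov chains (PMC) of finite *rank*, defined in Section II-A. In such a model the posterior, the smoothing marginals and the likelihood follow from finite matrix recursions, whatever the prior.

- **Existence (Theorem 1).** A solution exists for every transition density. The sensor must satisfy a mild condition (G), which holds for every nonlinear sensor with uniformly nondegenerate Gaussian noise. If $f$ is continuous in $x'$, solutions come arbitrarily close to $p^1$ on every finite horizon.
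- **Size (Theorems 2 and 3).** For (3), under a localization condition (L), rank $O(\log^m(1/\varepsilon))$ gives a Kullback–Leibler divergence (KLD) of $\varepsilon$ per step. This covers position-only tracking. For a JMSS with positive jump probabilities and an invertible $F(r)$, every PMC with a density needs this order of rank.
- **Rigidity (Theorem 4).** Take (3) with $h(x,r)=x$, continuous drift and positive Markov jumps. A Markov sensor noise with positive density that ignores $x$ can give finite rank exactly when the drift is affine.

The construction has two steps. We first write $f$ as the mean of a random kernel of finite rank. Random finite state spaces appear in embedded hidden Markov models [12], and we use the classical random shifts [13] and random truncations [14]. We then draw the random variable from the fine structure of two consecutive observations, in the spirit of dithering [15]. That fine structure is only approximately uniform, and its bias depends on the unknown state. The main new step, Proposition 2, removes the bias exactly and multiplies the rank by only four.

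As in [1], the filter is exact for $p^2$ and is an approximation for $p^1$. Its coefficients are explicit but in general not elementary: they involve two scalar series and, for models with a density, an integral over one state.

Section II builds the models and Section III the filter. Section IV measures the distance to $p^1$. Section V treats noises that ignore the state. Proofs not given in the text are in the appendices.

## II. Physically constrained PMC models for general dynamics

### A. PMC models and their rank

In a PMC the pair $(s_k,y_k)$ is Markov. We write its transition as $P(ds',y'|s,y)\,dy'$ and start it from $\mu(ds_0)g(y_0|s_0)dy_0$. We call it *physically constrained* if, for every $s$ and $y$,

$$\int P(ds',y'|s,y)\,dy'=f(s'|s)\,ds',\tag{4}$$

and, for every $s$ and $y'$,

$$\int g(y|s)\,P(ds',y'|s,y)\,dy=f(s'|s)\,g(y'|s')\,ds'.\tag{5}$$

Condition (4) says that observations do not act on the state. Condition (5) is an intertwining relation of the kind studied by Rogers and Pitman [16]. Together they give more than requirements 1 and 2.

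**Proposition 1.** *Under (4) and (5), for every prior, $\{s_k\}$ is a Markov chain with transition $f$, and $p^2(y_k|s_{0:T})=g(y_k|s_k)$ for all $k\le T$.*

The PMC has *rank at most $d$* if, for every $(y,y')$, the measures $P(\cdot,y'|s,y)$ span a space of dimension at most $d$ as $s$ varies. Our models will have the form

$$P(ds',y'|s,y)=\sum_{i=1}^dU_i(s;y,y')\,V_i(ds';y,y'),\qquad U_i,V_i\ge0.\tag{6}$$

**Remark 1.** Rank measures the memory needed to carry the posterior for all priors. Fix $(y_0,y_1)$, assume $g>0$, and suppose that $d+2$ of the measures $P(\cdot,y_1|s,y_0)$ are finite and linearly independent. Distinct priors on the corresponding points then give distinct posteriors for $s_1$. By invariance of domain, no continuous statistic with values in $\mathbb R^d$ determines these posteriors. Filters restricted to special priors, such as the Kalman filter, or to a few moments, as in [1], need not have finite rank.

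### B. The two ingredients

The first ingredient is a condition on the sensor.

**Condition (G).** Outside a null set there are coordinates $y\leftrightarrow(\bar y,\lambda)$, with $\lambda\in\mathbb R$, in which

$$g(y|s)\,dy=g_0(\bar y|s)\,q(\lambda|s,\bar y)\,d\bar y\,d\lambda.\tag{7}$$

Here $d\bar y$ is a fixed $\sigma$-finite measure. Each $q(\cdot|s,\bar y)$ is a probability density whose total variation, as a function on $\mathbb R$, is at most a constant $J$.

**Lemma 1.** *Let $g(y|s)=\mathcal N(y;h(s);R(s))$, with $h,R$ measurable and $R(s)\succeq\sigma^2I$ for some $\sigma>0$. Then (G) holds with $J=4$. One obtains $\bar y$ by rounding the first coordinate $y^1$ down to $\sigma\mathbb Z$, and $\lambda=\log\frac t{1-t}$, where $t$ is the fractional part of $y^1/\sigma$.*

Condition (G) also holds for scalar additive noise with a density of bounded variation, with $\lambda=y$. It holds for Gaussian stochastic volatility, with $\bar y=\operatorname{sign}y$ and $\lambda=\log|y|$. When (G) is used we work in these coordinates, so $dy=d\bar y\,d\lambda$ and $g=g_0q$.

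The second ingredient concerns the dynamics. An *unbiased expansion of order $N$* of $f$ is a measurable family, indexed by $\omega\in\mathbb R/\mathbb Z$, such that

$$f_\omega(ds'|s)=\sum_{j=1}^NA_j(\omega,s)B_j(\omega,ds'),\qquad \int_0^1f_\omega(ds'|s)\,d\omega=f(s'|s)\,ds',\tag{8}$$

with $A_j,B_j\ge0$. The family may depend on $(\bar y,\bar y')$, provided that (8) holds for each value of this pair.

### C. The class of models

Fix $M\ge8J$. The *key* of an observation is $\kappa=M\lambda\bmod1$. If keys were exactly uniform, the transition $g(y'|s')f_{\kappa'-\kappa}(ds'|s)$ would satisfy (4) and (5), because integrating out either key would average $f_\omega$.

The actual density of the key given $(s,\bar y)$ is $\theta=\theta_M$. We define it, together with two corrections, by

$$\theta_M(\kappa)=\frac1M\sum_{i\in\mathbb Z}q\Big(\frac{\kappa+i}M\Big|s,\bar y\Big),\qquad \chi=\sum_{l\ge1}(\theta_{2^lM}-1),\qquad \psi=\theta-1+\chi.\tag{9}$$

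A prime denotes the same function for $(s',\bar y')$, evaluated at $\kappa'$ unless another argument is shown. With $\eta=2J/M$, define four shifts modulo 1 and four weights:

| $l$ | shift $\omega_l$ | weight $W_l$ |
|---|---|---|
| 1 | $\kappa'-\kappa$ | $\frac12-\eta-\chi$ |
| 2 | $\kappa'-\kappa$ | $\frac12-\eta-\chi'$ |
| 3 | $\kappa'-2\kappa$ | $\eta+\psi$ |
| 4 | $2\kappa'-\kappa$ | $\eta+\psi'$ |

**Proposition 2.** *Assume (G), and let $f_\omega$ be an unbiased expansion of order $N$. The weights are nonnegative, and*

$$P(ds',y'|s,y)=\frac{g(y'|s')}{\theta\,\theta'}\sum_{l=1}^4W_l\,f_{\omega_l}(ds'|s)\tag{10}$$

*defines a physically constrained PMC of the form (6), with $d=4N$. Moreover, for every $(s,\bar y,y')$,*

$$\int q(\lambda|s,\bar y)\,P(ds',y'|s,y)\,d\lambda=f(s'|s)\,g(y'|s')\,ds'.\tag{11}$$

**Remark 2.** The construction uses real-valued observations, and some such assumption is necessary. If $y$ takes only $n$ values, summing (5) over $y'$ shows that a PMC of rank $d$ forces $f$ itself to have rank at most $dn^2$.

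## III. The exact filtering algorithm

### A. Preliminary result

For a model (6), write $U_i^k=U_i(\cdot;y_{k-1},y_k)$ and $V_i^k=V_i(\cdot;y_{k-1},y_k)$. Set

$$\alpha_1(j)=\int\mu(ds)\,g(y_0|s)\,U_j^1(s),\qquad G_k(i,j)=\int V_i^k(ds)\,U_j^{k+1}(s),\qquad \alpha_{k+1}=\alpha_kG_k.\tag{12}$$

**Proposition 3.** *For $k\ge1$, we have $p^2(ds_k,y_{0:k})=\sum_j\alpha_k(j)V_j^k(ds_k)$. Its total mass is the likelihood. If $\phi(s_k)$ is integrable, then $p^2$-almost surely*

$$\Phi_k=\frac{\sum_j\alpha_k(j)\int\phi\,dV_j^k}{\sum_j\alpha_k(j)\int dV_j^k}.\tag{13}$$

This is the usual forward algorithm. It follows by induction, inserting (6) into

$$p^2(ds',y_{0:k+1})=\int p^2(ds,y_{0:k})\,P(ds',y_{k+1}|s,y_k).$$

Smoothing is obtained in the same way. Put $\beta_T(j)=\int dV_j^T$ and $\beta_k=G_k\beta_{k+1}$. For $1\le k<T$,

$$p^2(ds_k,y_{0:T})=\sum_{i,j}\alpha_k(i)\,V_i^k(ds_k)\,U_j^{k+1}(s_k)\,\beta_{k+1}(j).$$

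### B. Application to arbitrary dynamics

We need a finite quadrature rule that is unbiased on the whole space. For $n\ge2$ put $\Delta=n^{-1/2}$ and $L=(n-1)\Delta$. Let $Z:(-n,n)\to\mathbb R$ be the odd increasing bijection given by

$$Z(t)=\Delta t\quad(0\le t\le n-1),\qquad Z(t)=L-\log(n-t)\quad(n-1<t<n).$$

Let $\omega\mapsto\tau\in(0,1)^m$ be a measure-preserving map. For example, deal the binary digits of $\omega$ cyclically to the $m$ coordinates, with any convention on the exceptional null set.

For $j\in\{-n,\dots,n-1\}^m$, take the node $z_j=(Z(j_i+\tau_i))_{i\le m}$ and the weight $w_j=\prod_i\dot Z(j_i+\tau_i)$, where $\dot Z$ is the derivative. A change of variables gives, for every measurable $\Psi\ge0$,

$$\int_0^1\sum_jw_j(\omega)\,\Psi(z_j(\omega))\,d\omega=\int_{\mathbb R^m}\Psi(z)\,dz.\tag{14}$$

**Theorem 1.** *Let $f$ be any measurable transition density, and let $g$ satisfy (G).*

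*(a) There is a physically constrained PMC of the form (6) in which each $V_i$ is a multiple of a point mass. The matrices $G_k$ then require no integration.*

*(b) Suppose that $f(x',r'|s)$ is continuous in $x'$. For every $N\ge1$ and $M\ge8J$ there is a physically constrained PMC with a density, of the form (6) with $d=4N$, such that for every prior and every $T$*

$$\|p^2_{0:T}-p^1_{0:T}\|_{L^1}\le\sum_{k=0}^{T-1}\Big(2\,\mathrm E\,\varrho_N(s_k)+\frac{J^2}{M^2}\Big).\tag{15}$$

*Here $p_{0:T}$ is the law of $(s_{0:T},y_{0:T})$. The functions $\varrho_N$ depend only on $f$, take values in $[0,1]$, and decrease pointwise to zero.*

By dominated convergence, the bound (15) tends to zero as $N,M\to\infty$. The signal may be unstable, nonergodic or unobservable, and its jumps may depend on $x$.

### C. Summary

Choose an expansion (8) and a multiplier $M$. Given $\alpha_k$ and $V^k$, process $y_{k+1}$ as follows.

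- **S.1** Compute its key and the shifts $\omega_l$.
- **S.2** Form the $4N$ pairs $(U_j^{k+1},V_j^{k+1})$ from (8) and (10).
- **S.3** Compute $G_k$ and $\alpha_{k+1}$ by (12).
- **S.4** Compute $\Phi_{k+1}$ by (13).

Each step uses $d^2$ coefficients, which are fixed functions of three consecutive observations, and one matrix-vector product.

## IV. Performance analysis

Theorem 1 shows that physical properties and exactness leave much freedom. We now ask how large the filter must be for $p^2$ to stay close to $p^1$. In this section and its proofs, $c$ and $C$ denote positive constants that depend only on the model and the prior.

### A. A step by step construction for Gaussian noises

Consider (3). We assume that the state can be roughly located.

**Condition (L).** There are $\gamma>0$ and a function $\xi(r,r',y,y')$, Lipschitz in $(y,y')$, such that

$$\sup_{k\ge1}\ \mathrm E^1\exp\big(\gamma\,|x_k-\xi(r_{k-1},r_k,y_{k-1},y_k)|^2\big)<\infty,$$

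where $\mathrm E^1$ is the expectation under $p^1$.

Condition (L) holds in each of the following cases, where $^+$ denotes a left inverse.

1. *Stable drift and any $h$.* Suppose that $\|a(x,r)\|\le\rho\|x\|+C$ in some norm, with $\rho<1$, and that $x_0$ is sub-Gaussian. Take $\xi=0$ and apply the triangle inequality for the sub-Gaussian norm to $\|x_k\|\le\rho^k\|x_0\|+\sum_{i=1}^k\rho^{k-i}(C+\|u_i\|)$.
2. *Full observation and any drift.* Suppose that $h=H(r)x$ with each $H(r)$ injective. Take $\xi=H(r')^+y'$. The error is $-H(r_k)^+v_k$.
3. *Linear systems observable in two steps.* Suppose that each matrix $\mathcal O=\begin{bmatrix}H(r)\\H(r')F(r')\end{bmatrix}$ is injective. Take $\xi=F(r')\mathcal O^+\begin{bmatrix}y\\y'\end{bmatrix}$. Given the regimes, the error is linear in $(v_{k-1},u_k,v_k)$.

Write $Q=Q(r')$. First split the process noise in two halves:

$$\mathcal N(x';a;Q)=\int\mathcal N(\zeta;a;Q/2)\,\mathcal N(x';\zeta;Q/2)\,d\zeta.$$

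Next center the quadrature nodes at the rough location, by setting $\zeta_j=\xi(r,r',\bar y,\bar y')+\frac12Q^{1/2}z_j(\omega)$. By (14), the density

$$f_\omega(s'|s)=\pi(r'|s)\det\big(\tfrac12Q^{1/2}\big)\sum_jw_j\,\mathcal N\big(\zeta_j;a(x,r');Q/2\big)\,\mathcal N\big(x';\zeta_j;Q/2\big)\tag{16}$$

is an unbiased expansion, with one term for each triple $(r,r',j)$. Finally insert (16) into (10), using the coordinates of Lemma 1.

### B. The optimal size of the filter

**Theorem 2.** *Consider (3) under (L). For $n\ge2$ and $M\ge32$, the physically constrained PMC defined by (10) and (16) has rank at most $4K^2(2n)^m$. For every $T$,*

$$\max\big\{D_{\rm KL}(p^2_{0:T},p^1_{0:T}),\,D_{\rm KL}(p^1_{0:T},p^2_{0:T})\big\}\le CT\,(e^{-cn}+M^{-2}).\tag{17}$$

The rank does not depend on $M$, so the second term can be made smaller than the first.

**Theorem 3.** *Let $p^1$ be a linear Gaussian JMSS with a regime $j$ such that $F(j)$ is invertible and $\pi(j|i)>0$ for all $i$. Let $p^2$ be any PMC with a transition density and rank at most $d$, physically constrained or not. Then*

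$$\min\big\{D_{\rm KL}(p^2_{0:T},p^1_{0:T}),\,D_{\rm KL}(p^1_{0:T},p^2_{0:T})\big\}\ge\lfloor T/2\rfloor\,e^{-Cd^{1/m}}.\tag{18}$$

When both theorems apply, the best KLD per step at rank $d$ is $\exp(-\Theta(d^{1/m}))$. Keeping the physical properties exactly does not change this order.

**Corollary 1.** *Consider (3) under (L), with $T\ge2$ and $0<\varepsilon<1$. Some physically constrained PMC of rank $O(\log^m(T/\varepsilon))$ satisfies, for all $k\le T$,*

$$\mathrm E^1\big\|p^2(s_{0:k}|y_{0:k})-p^1(s_{0:k}|y_{0:k})\big\|_{L^1}\le\varepsilon.$$

Indeed, the left side is at most $2\|p^2_{0:T}-p^1_{0:T}\|_{L^1}$, which is controlled by (17) and Pinsker's inequality. No forgetting property of the filter is used.

### C. Target tracking

Take the coordinated turn model of [1], with turn rates $\Omega_r$ and sampling period $\delta$. There both position and velocity are measured. Suppose instead that only the position is measured.

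The block of $F(r)$ that maps velocity to position has determinant $(2-2\cos\Omega_r\delta)/\Omega_r^2$, or $\delta^2$ for straight motion. It is invertible when $|\Omega_r\delta|<2\pi$. Hence $HF(r)$ does not vanish on the kernel of $H$, and the construction of [1] is unavailable. The same invertibility gives case 3 of (L). Theorems 2 and 3 therefore apply, at all noise levels and uniformly in time.

For any linear Gaussian JMSS, each entry of $G_k$ reduces to a one-dimensional integral. The functions (9) depend on $x$ only through the conditional mean of $y^1$ given the other coordinates, which is affine in $x$. The rest of the integrand is Gaussian.

## V. Noises that ignore the state

In (10), the dependence between successive sensor noises varies with the state. One may ask whether a simpler model would do, namely one with density

$$P(s',y'|s,y)=f(s'|s)\,\Gamma(y'-x'\,|\,y-x,r,r').\tag{19}$$

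Here $\Gamma$ is an everywhere positive transition density, not necessarily Gaussian or continuous.

**Theorem 4.** *Consider (3) with $h(x,r)=x$, with $\pi(r'|r)>0$ independent of $x$, and with each $a(\cdot,r)$ continuous. A physically constrained model (19) of finite rank exists if and only if every $a(\cdot,r)$ is affine.*

*In that case, for all positive definite $Q$ and $R$, one can take $\Gamma$ Gaussian and $d=K^2$ in (6). The entries of $G_k$ are then Gaussian integrals.*

In the affine case the noise correlation cancels the quadratic interaction between $x$ and $x'$, as in the Hubbard–Stratonovich transformation [17]. Otherwise no choice of $\Gamma$ succeeds, however large a finite rank is allowed.

## VI. Conclusion

Under condition (G), every transition density is compatible with a pairwise Markov model that keeps the physical properties exactly and has an exact finite-dimensional filter. With additive Gaussian noises and condition (L), polylogarithmic size brings this model within a prescribed KLD rate of the hidden Markov chain. That order of rank is optimal for the linear systems of Theorem 3. In the setting of Theorem 4, nonlinear drift requires a noise dependence that varies with the state.

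## Appendix A. Proofs of Proposition 1 and Lemma 1

*Proposition 1.* By (5) and induction, $(s_{0:k},y_k)$ has law $p^1(ds_{0:k})\,g(y_k|s_k)\,dy_k$. Append the transitions up to time $T$, and integrate $y_T,y_{T-1},\dots,y_{k+1}$ in that order. By (4), each integration gives a factor $f(s_i|s_{i-1})$ that does not involve $y_{i-1}$. Hence $(s_{0:T},y_k)$ has law $p^1(ds_{0:T})\,g(y_k|s_k)\,dy_k$. ∎

*Lemma 1.* The conditional variance of $y^1$ given the other coordinates is $1/(R^{-1})_{11}\ge\sigma^2$. Given $(s,\bar y)$, the density of $t\in(0,1)$ is therefore $\rho(t)\propto e^{bt-\epsilon t^2/2}$, with $b\in\mathbb R$ and $0<\epsilon\le1$.

Let $\rho_b\propto e^{bt}$ be a probability density on $(0,1)$. Then $\rho\le e^{1/2}\rho_b$. Since $\rho_b$ is monotone, $\min(t,1-t)\rho_b(t)\le1$. The density of $\lambda$ is thus $q=t(1-t)\rho(t)\le e^{1/2}$.

This expression is log-concave in $t$, so $q$ is unimodal in $\lambda$. Its total variation is at most $2e^{1/2}<4$. ∎

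## Appendix B. Proof of Proposition 2

*The weights.* The function $\theta_M$ is a Riemann sum of $q$ with mesh $1/M$. On each mesh interval the error is at most $1/M$ times the variation of $q$ there. Hence

$$|\theta-1|\le J/M,\qquad|\chi|\le J/M,\qquad|\psi|\le\eta\le\tfrac14.\tag{20}$$

So $\theta\ge7/8$, and all $W_l$ are nonnegative.

For a 1-periodic function $\Psi$, put $\mathcal L\Psi(\kappa)=\frac12\big[\Psi(\frac\kappa2)+\Psi(\frac{\kappa+1}2)\big]$. This is the transfer operator of the doubling map. Separating even and odd indices in (9) gives $\mathcal L\theta_M=\theta_{2M}$. The series converge uniformly, so at every point

$$\mathcal L\psi=\chi,\qquad\psi-\chi=\theta-1.\tag{21}$$

In particular,

$$\sum_lW_l=\theta+\theta'-1=\theta\theta'-(\theta-1)(\theta'-1).\tag{22}$$

*Proof of (4).* Fix $(s,y,\bar y')$ and integrate (10) in $\lambda'$. All terms are nonnegative, so sums and integrals may be exchanged.

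Write $\lambda'=(\kappa'+i)/M$. Only $q(\lambda'|s',\bar y')$ depends on $i$. Summing it over $i$, with the Jacobian $1/M$, gives $\theta'$. We obtain

$$\frac{g_0(\bar y'|s')}{\theta(\kappa)}\sum_l\int_0^1W_l\,f_{\omega_l}(ds'|s)\,d\kappa'.$$

In term $l$, take $\omega=\omega_l$ as the variable. For $l\le3$ this is a rotation of the circle. For $l=4$ each $\omega$ has two preimages, and $\psi'$ becomes $\mathcal L\psi'(\kappa+\omega)$. By (21), the total coefficient of $f_\omega(ds'|s)\,d\omega$ in the sum is

$$\big[\tfrac12-\eta-\chi(\kappa)\big]+\big[\tfrac12-\eta-\chi'(\kappa+\omega)\big]+\big[\eta+\psi(\kappa)\big]+\big[\eta+\mathcal L\psi'(\kappa+\omega)\big]=\theta(\kappa).$$

This identity holds for every $\omega$ and $s'$, so it applies even when $f_\omega$ has atoms. By (8), the integral equals $g_0(\bar y'|s')f(s'|s)\,ds'$. Integrating in $\bar y'$ gives (4). In particular $P$ is a probability kernel.

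*Proof of (11) and (5).* Fix $(s,\bar y,y')$ and integrate against $q(\lambda|s,\bar y)\,d\lambda$. The key $\kappa$ has density $\theta$, which cancels the factor $1/\theta$ in (10).

Take $\omega_l$ as the variable again. Now the term $l=3$ has two preimages. The total coefficient is

$$\big[\tfrac12-\eta-\chi(\kappa'-\omega)\big]+\big[\tfrac12-\eta-\chi'(\kappa')\big]+\big[\eta+\mathcal L\psi(\kappa'-\omega)\big]+\big[\eta+\psi'(\kappa')\big]=\theta'(\kappa').$$

It cancels $1/\theta'$, and (8) gives (11). Integrating (11) against $g_0(\bar y|s)\,d\bar y$ gives (5).

*Rank.* The shifts depend only on $(y,y')$. Each of $W_l$, $\theta$, $\theta'$ and $g(y'|s')$ involves only one of the states $s,s'$. Expanding (10) with (8) therefore gives $4N$ terms of the form (6). ∎

## Appendix C. Proof of Theorem 1

(a) By (14), the family

$$f_\omega(\cdot|s)=\sum_{r',j}w_j\,f(z_j,r'|s)\,\delta_{(z_j,r')}$$

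is an unbiased expansion. Apply Proposition 2.

(b) In each regime, consider the half-open dyadic cubes of side at most 1. For such a cube $D$, put $m_D(s)=\inf_{s'\in D}f(s'|s)$. By continuity the infimum may be taken over rational points, so $m_D$ is measurable.

Let $\hat D$ be the parent of $D$, with the convention $m_{\hat D}=0$ for unit cubes. Telescoping along the cubes that contain $s'$, and using continuity, gives

$$f(s'|s)=\sum_D\big(m_D(s)-m_{\hat D}(s)\big)\mathbf 1_D(s')=\sum_{i\ge1}\gamma_i(s)\,b_i(s').$$

In the last sum the cubes have been enumerated and $b_i$ is the uniform density on cube $i$. We have $\gamma_i\ge0$ and $\sum_i\gamma_i=1$. Put $\varrho_N=\sum_{i\ge N}\gamma_i$.

For $2^{-l}\le\omega<2^{1-l}$ with $l\ge1$, define

$$f_\omega=\sum_{i<N}\gamma_ib_i+2^l\,\gamma_{N+l-1}\,b_{N+l-1},$$

and omit the last term at $\omega=0$. This is an unbiased expansion of order $N$, and

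$$\iint|f_\omega-f|\,d\omega\,ds'\le2\varrho_N(s).$$

Let $P$ be given by (10). By (22),

$$|P-f\,g(y'|s')|\le\frac{g(y'|s')}{\theta\theta'}\Big[\sum_lW_l\,|f_{\omega_l}-f|+|\theta-1|\,|\theta'-1|\,f\Big].$$

Integrate against $g(y|s)\,dy\,dy'\,ds'$. The proof of (4), with $|f_\omega-f|$ in place of $f_\omega$, bounds the first part by $2\varrho_N(s)$. In the second part the key densities cancel $\theta\theta'$, and (20) gives the bound $J^2/M^2$.

Now replace the transitions of $p^1$ by $P$ one at a time, in chronological order. By Proposition 1, just before each replaced transition the pair $(s_k,y_k)$ has law $p^1(ds_k)g(y_k|s_k)dy_k$. The triangle inequality gives (15). ∎

## Appendix D. Proof of Theorem 2

The constraints and the rank follow from Proposition 2. Let $\varphi$ be the standard normal density on $\mathbb R$, and put

$$\nu(\tau,b)=\sum_{j=-n}^{n-1}\dot Z(j+\tau)\,\varphi\big(Z(j+\tau)-b\big).$$

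*A scalar estimate.* We show that for all $n\ge2$, $\tau\in(0,1)$ and $b\in\mathbb R$,

$$|\log\nu(\tau,b)|\le Ce^{-n/64}+Cb^2\,\mathbf 1\{b^2>n/16\}.\tag{23}$$

The inner nodes are the points of $\Delta(\mathbb Z+\tau)$ in $(-L,L)$, each with weight $\Delta$. There are two outer nodes $z$, with $|z|>L$ and weight $e^{|z|-L}$. By Poisson summation, the sum over the whole lattice satisfies

$$\Big|\Delta\sum_{j\in\mathbb Z}\varphi(\Delta(j+\tau)-b)-1\Big|\le2\sum_{l\ge1}e^{-2\pi^2l^2n}\le3e^{-2\pi^2n}.$$

Each outer term is at most $e^{|b|}\sup_te^{|t|}\varphi(t)\le e^{|b|}$. The node with $j=0$ is an inner node and lies in $(0,1)$. Therefore

$$n^{-1/2}\varphi(|b|+1)\le\nu\le2+2e^{|b|},\qquad\text{so}\qquad|\log\nu|\le C(\log n+b^2).\tag{24}$$

Note that $L^2\ge n/4$. If $|b|>L/2$, then $b^2>n/16$, and (24) gives (23).

Suppose now that $|b|\le L/2$. The omitted lattice points and the outer nodes satisfy $|z-b|\ge L/2$. For them,

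$$\varphi(z-b)\le e^{-L^2/16}e^{-(z-b)^2/4},\qquad e^{|z|-L}\le e^{|z-b|}.$$

Their total contribution is at most $Ce^{-L^2/16}$, so $|\nu-1|\le Ce^{-n/64}$. This proves (23) for large $n$. The finitely many remaining values of $n$ are covered by (24).

*The likelihood ratio.* We have

$$\mathcal N(\zeta;a;Q/2)\,\mathcal N(x';\zeta;Q/2)=\mathcal N(x';a;Q)\,\mathcal N\big(\zeta;\tfrac{a+x'}2;Q/4\big).$$

Hence (16) reads

$$f_\omega=f\prod_{i=1}^m\nu(\tau_i,b_i),\qquad b=Q^{-1/2}\big(a(x,r')+x'-2\xi(r,r',\bar y,\bar y')\big).$$

The two laws have the same initial distribution, so $dp^2_{0:T}/dp^1_{0:T}=\prod_{k=1}^T\ell_k$, where $\ell_k$ is the ratio of the transition densities. By (10), $\ell_k$ is the product of $\sum_lW_l/(\theta\theta')$ and a convex combination of the four ratios $f_{\omega_l}/f$.

By (20) and (22), the logarithm of the first factor is $O(M^{-2})$. The bound (23) is uniform in $\tau$. Writing $b^{(k)}$ for the vector $b$ at step $k$, we get

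$$|\log\ell_k|\le C\big(M^{-2}+e^{-n/64}\big)+C\,|b^{(k)}|^2\,\mathbf 1\{|b^{(k)}|^2>n/16\}.\tag{25}$$

The vector $b^{(k)}$ is a function of $(s_{k-1},\bar y_{k-1},s_k,\bar y_k)$. By Proposition 1 and (11), it has the same law under $p^1$ and $p^2$. Also,

$$b^{(k)}=Q(r_k)^{-1/2}\big(2[x_k-\xi(r_{k-1},r_k,\bar y_{k-1},\bar y_k)]-u_k\big).$$

Since $|\bar y-y|\le\sigma$ and $\xi$ is Lipschitz, condition (L) gives $\sup_k\mathrm E\exp(c|b^{(k)}|^2)<\infty$. The last term of (25) thus has expectation at most $Ce^{-cn}$ under either law. Summing over $k$ proves (17). ∎

## Appendix E. Proof of Theorem 3

Fix $(s_0,y_0)$. We show that the two conditional laws of $(s_1,y_1,s_2,y_2)$ are at $L^1$ distance at least $e^{-Cd^{1/m}}$, uniformly in $(s_0,y_0)$. Pinsker's inequality and the chain rule, applied to blocks of two steps, then give (18) in both directions.

Restrict to $r_1=r_2=j$, and write $F,H,Q$ for the matrices of that regime. Restrict also to $|y_1-HFx_0|\le1$ and $|y_2-HF^2x_0|\le1$. Use the coordinates

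$$z=Q^{-1/2}F(x_1-Fx_0),\qquad z'=Q^{-1/2}(x_2-F^2x_0).$$

For fixed $(y_1,y_2)$, the density under $p^1$ is $A(z)\,e^{-|z-z'|^2/2}B(z')$. Both $A(z)$ and $B(z)$ are at least $ce^{-C|z|^2}$, uniformly in the variables we have fixed.

Put $n=\lfloor d^{1/m}\rfloor+1$ and $\Delta=n^{-1/2}$. For $\tau,\tau'\in[0,1)^m$, sample the two densities at

$$z=\Delta(i+\tau),\qquad z'=\Delta(i'+\tau'),\qquad i,i'\in\{0,\dots,n-1\}^m.$$

This gives matrices $X^1$ and $X^2$ of size $n^m>d$. By the rank assumption, for each $\tau$ the matrix $X^2$ is singular for almost every $\tau'$.

Expanding the square shows that $X^1=D\,S^{\otimes m}D'$, where $S_{ll'}=e^{-(l-l')^2/(2n)}$ and $D,D'$ are diagonal. Their diagonal entries are at least $e^{-Cn}$, because $|z|^2,|z'|^2\le mn$ on the grid.

The symbol of the Toeplitz matrix $S$ satisfies, for $|\vartheta|\le\pi$,

$$\sum_{l\in\mathbb Z}e^{-l^2/(2n)}\cos(l\vartheta)=\sqrt{2\pi n}\sum_{l\in\mathbb Z}e^{-n(\vartheta+2\pi l)^2/2}\ge e^{-\pi^2n/2}.$$

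So the eigenvalues of $S$ are at least $e^{-\pi^2n/2}$, and the least singular value of $X^1$ is at least $e^{-Cn}$. Whenever $X^2$ is singular,

$$\sum_{i,i'}|X^1_{ii'}-X^2_{ii'}|\ge\|X^1-X^2\|_{\rm op}\ge e^{-Cn}.$$

Integrate in $(\tau,\tau')$, with Jacobian $\Delta^{2m}=n^{-m}$, and then in $(y_1,y_2)$. The $L^1$ distance is at least $e^{-Cn}$ for a larger $C$. Finally, $n\le2d^{1/m}$. ∎

## Appendix F. Proof of Theorem 4

*Necessity.* Suppose that (19) has rank at most $d$. Fix $r,r'$ and $y'$, and put $\tilde a=Q(r')^{-1}a(\cdot,r')$. Write $x=y-v$, and remove the positive factors that depend only on $x$ or only on $x'$. For each $y$, the positive functions

$$\Psi_{y,v}(x')=e^{x'\cdot\tilde a(y-v)}\,\Gamma(y'-x'|v,r,r'),\qquad v\in\mathbb R^m,$$

then span a space of dimension at most $d$, modulo null functions. The unknown $\Gamma$ cancels in the ratio

$$\Psi_{y,v}(x')/\Psi_{0,v}(x')=e^{x'\cdot b(v)},\qquad b(v)=\tilde a(y-v)-\tilde a(-v).$$

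Suppose that $b$ is not constant for some $y$. Being continuous, it has uncountable range. We can therefore choose $v_1,\dots,v_{2d+1}$ such that the vectors $b_i=b(v_i)$ are linearly independent over $\mathbb Q$.

Choose spanning functions for the two spaces, and collect them in $X(x'),Y(x')\in\mathbb R^d$. There are nonzero linear forms $\ell_i,\ell_i'$ such that, almost everywhere,

$$e^{x'\cdot b_i}=\frac{\ell_i(X(x'))}{\ell_i'(Y(x'))},$$

with positive denominators. The $2d+1$ rational functions $\ell_i(X)/\ell_i'(Y)$ involve only $2d$ indeterminates, so they satisfy a nonzero polynomial relation $\Pi$. Hence

$$\Pi\big(e^{x'\cdot b_1},\dots,e^{x'\cdot b_{2d+1}}\big)=0$$

almost everywhere, and by continuity everywhere.

By rational independence, distinct monomials of $\Pi$ give exponentials with distinct exponents. Such exponentials are linearly independent, which is a contradiction.

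Thus $a(x+y,r')-a(x,r')$ does not depend on $x$, for any $y$. The continuous map $a(\cdot,r')-a(0,r')$ is additive, hence linear.

*Sufficiency.* Let $F(r')$ be the linear part of $a(\cdot,r')$. Fix $(r,r')$ and put $A=Q(r')^{-1}F(r')$. The only term of $\log f$ that involves both $x$ and $x'$ is $x'^TAx$.

Take a singular value decomposition

$$R(r')^{1/2}A\,R(r)^{1/2}=O'\operatorname{diag}(\sigma_i)\,O^T,$$

and use the coordinates $\tilde v=O^TR(r)^{-1/2}v$ and $\tilde v'=O'^TR(r')^{-1/2}v'$. Let the pairs $(\tilde v_i,\tilde v_i')$ be independent centered Gaussian vectors with unit variances. Choose their correlations $\rho_i\in(-1,0]$ so that

$$\frac{\rho_i}{1-\rho_i^2}=-\sigma_i.$$

This equation has a solution for every $\sigma_i\ge0$. Let $\Gamma$ be the resulting conditional density of $v'$ given $v$.

The marginal covariances are $R(r)$ and $R(r')$, so (19) satisfies (4) and (5). The cross term of $\log\Gamma$ is $-\sum_i\sigma_i\tilde v_i'\tilde v_i=-v'^TAv$. With $v=y-x$ and $v'=y'-x'$, it cancels $x'^TAx$.

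For each $(r,r')$, the density (19) is therefore a function of $(x,y,y')$ times a function of $(x',y,y')$, and both are exponentials of quadratic polynomials. This is (6) with $d=K^2$. ∎

## References

[1] Y. Petetin and F. Desbouvries, "A class of fast exact Bayesian filters in dynamical models with jumps," arXiv:1310.0226, 2013.

[2] M. Chaleyat-Maurel and D. Michel, "Des résultats de non existence de filtre de dimension finie," *Stochastics*, vol. 13, 1984.

[3] W. J. Runggaldier and F. Spizzichino, "Sufficient conditions for finite dimensionality of filters in discrete time: a Laplace transform-based approach," *Bernoulli*, vol. 7, pp. 211–221, 2001.

[4] O. Papaspiliopoulos and M. Ruggiero, "Optimal filtering and the dual process," arXiv:1305.4571, 2013.

[5] R. S. Bucy and K. D. Senne, "Digital synthesis of non-linear filters," *Automatica*, vol. 7, 1971.

[6] H. W. Sorenson and D. L. Alspach, "Recursive Bayesian estimation using Gaussian sums," *Automatica*, vol. 7, 1971.

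[7] T. Cantelobre, C. Ciliberto, B. Guedj and A. Rudi, "Closed-form filtering for non-linear systems," arXiv:2402.09796, 2024.

[8] W. Pieczynski, "Exact filtering in conditionally Markov switching hidden linear models," *C. R. Acad. Sci. Paris, Ser. I*, vol. 349, pp. 587–590, 2011.

[9] S. Derrode and W. Pieczynski, "Exact fast computation of optimal filter in Gaussian switching linear systems," *IEEE Signal Process. Lett.*, vol. 20, pp. 701–704, 2013.

[10] N. Abbassi, D. Benboudjema, S. Derrode and W. Pieczynski, "Optimal filter approximations in conditionally Gaussian pairwise Markov switching models," *IEEE Trans. Automat. Control*, vol. 60, 2015.

[11] I. Gorynin, S. Derrode, E. Monfrini and W. Pieczynski, "Fast filtering in switching approximations of nonlinear Markov systems with applications to stochastic volatility," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[12] R. M. Neal, M. J. Beal and S. T. Roweis, "Inferring state sequences for non-linear systems with embedded hidden Markov models," *Advances in Neural Information Processing Systems*, vol. 16, 2003.

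[13] R. Cranley and T. N. L. Patterson, "Randomization of number theoretic methods for multiple integration," *SIAM J. Numer. Anal.*, vol. 13, 1976.

[14] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, vol. 63, 2015.

[15] L. Schuchman, "Dither signals and their effect on quantization noise," *IEEE Trans. Commun. Technol.*, vol. 12, 1964.

[16] L. C. G. Rogers and J. W. Pitman, "Markov functions," *Ann. Probab.*, vol. 9, 1981.

[17] J. Hubbard, "Calculation of partition functions," *Phys. Rev. Lett.*, vol. 3, 1959.
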